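\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defs}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\defeq}{\overset{\text{def}}{=}}

\begin{document}

\title{Sampling Constrained Asynchronous Communication:\\ One Sequential Test Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
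\maketitle

\begin{abstract}
A message of $B$ bits arrives at a time that is uniform over a window of size $2^{\beta B}$, $\beta>0$, and is sent over a finite-alphabet memoryless channel with input costs. Chandar and Tchamkerten showed that a receiver which adaptively samples a fraction $\omega(1/B)$ of the outputs attains the full sampling capacity per unit cost, with the same linear delay guarantee as at a constant sampling rate. They also showed that a fraction $o(1/B)$ makes decoding with linear delay fail. Their proof, like a later variant, uses a cascade of tests whose lengths form a tower of exponentials.

We give a short, self-contained proof of this theorem. The receiver wakes up periodically and goes back to sleep as soon as a likelihood ratio drops below a constant. The codebook is built greedily from a single threshold, and the converse compares the receiver with a copy of itself that hears only noise. No preamble, confirmation phases, method of types, or expurgation are needed.
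\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} messages are rare, a receiver spends nearly all of its time listening to noise. It can save energy by sleeping, provided that it does not sleep through the message.

The setting studied in \cite{ctt} is the following. A message of $B$ bits reaches the transmitter at a time that is uniform over $\{1,\ldots,2^{\beta B}\}$ and unknown to the receiver. It is sent over a discrete memoryless channel whose inputs have costs. For a receiver that sees every output, \cite{ctt} determines the capacity per unit cost $\bC(\beta)$. For $\beta>0$, it is shown in \cite{tcc} that adaptively sampling any fixed positive fraction of the outputs suffices to achieve $\bC(\beta)$, with no loss in delay. Chandar and Tchamkerten \cite{ct} then found how fast this fraction may vanish: $\omega(1/B)$ is enough, while $o(1/B)$ is too small if the delay is linear in $B$.

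The scheme of \cite{ct} attaches a preamble to the codewords and detects it by a cascade of typicality tests, each exponentially longer than the one before. The number of tests and their lengths are tuned to the target sampling rate. The decoding analysis draws on joint typicality estimates from \cite{ctt} and ends with an expurgation.

This paper proves the main theorem of \cite{ct}, at full strength, from three short arguments:
\begin{itemize}
\item[1.] \emph{One stopping rule replaces the cascade and the preamble.} Once awake, the receiver samples until the likelihood ratio of ``codeword'' to ``noise'' falls below a constant. Under noise this takes $O(1)$ samples on average, whatever the blocklength. Waking up every $\Theta(B)$ time steps therefore gives a sampling rate of order $1/B$.
\item[2.] \emph{One threshold controls both wrong decoding and false-alarm.} A greedy choice of codewords against this threshold bounds the maximum error probability directly. Blocks that are misaligned with the codeword need no analysis, because the bound in item~1 already shows that the receiver is asleep, with high probability, just before transmission starts.
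\item[3.] \emph{One coupling gives the converse.} Until it first samples the codeword, the receiver acts as it would on pure noise.
\end{itemize}
The tools are the weak law of large numbers and the inequalities of Markov and Cauchy--Schwarz. No earlier result on asynchronous communication is used.

\subsection*{Related works}

The communication model goes back to \cite{tcw}. Periodic wake-up instants, with the transmitter waiting for the next one, are taken from \cite{ct}, and so is the idea of bounding the sampling rate by Markov's inequality under noise. Our converse is a coupling form of the counting argument in \cite{ct}.

The closest later proof we know of is by Li and Tchamkerten \cite{lt}, for the model without input costs. They dispense with the preamble and test the likelihood ratio between the codeword output distribution and noise, as we do, but they keep the cascade. They also obtain exact location of the codeword and second order terms, which we do not address.

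Our stopping rule is a truncated, one-sided version of Wald's sequential probability ratio test \cite{wald}, and its two properties in Lemma~\ref{lem:sleep} are classical. Sleeping after such a test has decided for noise is the principle of the DE-CuSum algorithm of Banerjee and Veeravalli \cite{bv} for change detection. Transient changes under a sampling constraint are studied in a minimax setting in \cite{et}.

The greedy construction is Feinstein's \cite{feinstein}. Likelihood thresholds for telling a codeword from noise appear in \cite{polyanskiy,merhav,lt}. What is new here is the way these tools are combined, which makes the multi-phase detector and most of the error analysis unnecessary.

\subsection*{Paper organization}

Section~\ref{sec:main} gives the model and the theorem. Section~\ref{sec:block} states two lemmas about a single block of outputs. Section~\ref{sec:proofs} proves the lemmas and then the theorem.

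\section{Main result: the sampling threshold in asynchronous communication}\label{sec:main}

We follow the model of \cite{ct}. The channel $Q(y|x)$ is memoryless, with finite alphabets $\cX$ and $\cY$, an idle input $\star$, and a cost function $k:\cX\to[0,\infty]$. A codebook has $M=2^B$ codewords $c^n(m)\in\cX^n$.

A uniformly chosen message $m$ arrives at a time $\nu$ that is independent of $m$ and uniform over $\{1,\ldots,A\}$, where $A=\lceil 2^{\beta B}\rceil$. The transmitter picks a start time $\sigma=\sigma(\nu,m)$ with $\nu\le\sigma\le A$. It sends $c^n(m)$ during $\{\sigma,\ldots,\sigma+n-1\}$ and $\star$ at all other times. The outputs are $Y_1,\ldots,Y_{A+n-1}$.

The receiver observes the outputs at times $S_1<S_2<\cdots$. It chooses each of these times from the samples it has already seen, possibly using randomization. After any sample it may stop and declare a message $\hat m$. We write $\tau$ for the time of its last sample and $\cS^\tau$ for the set of its sampling times. A code $\cC$ consists of a codebook, a rule for $\sigma$, and a receiver. Probabilities given message $m$, averaged over $\nu$, are denoted by $\pr_m$. Logarithms are to base $2$.

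\begin{defs}[Performance of a code]
The error probability of $\cC$ is $\max_m\pr_m(\hat m\ne m)$, and its cost is $K(\cC)\defeq\max_m\sum_{i=1}^n k(c_i(m))$. For $\varepsilon>0$, its sampling rate and its delay are
\begin{align*}
\rho(\cC,\varepsilon)&\defeq\min\Big\{r\ge0:\ \min_m\pr_m(|\cS^\tau|/\tau\le r)\ge1-\varepsilon\Big\},\\
d(\cC,\varepsilon)&\defeq\min\Big\{l\in\{0,1,\ldots\}:\ \min_m\pr_m(\tau-\nu\le l-1)\ge1-\varepsilon\Big\}.
\end{align*}
\end{defs}

\begin{defs}[Achievable rate per unit cost]\label{def:ach}
Codes $\{\cC_B\}$ achieve rate $\bR$ at timing uncertainty $\beta$ and sampling rate $\{\rho_B\}$ if, for some $\varepsilon_B\to0$ and all large $B$, the error probability of $\cC_B$ is at most $\varepsilon_B$ and
\[
\frac{B}{K(\cC_B)}\ge\bR-\varepsilon_B,\qquad
\rho(\cC_B,\varepsilon_B)\le\rho_B,\qquad
\frac1B\log d(\cC_B,\varepsilon_B)\le\varepsilon_B .
\]
\end{defs}

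We abbreviate $d(\cC_B,\varepsilon_B)$ to $d_B$. For a random input $X$ with output $Y$, and with $Y_\star\sim Q(\cdot|\star)$, let
\[
\bR(X)\defeq\min\left\{\frac{I(X;Y)}{\ex[k(X)]},\ \frac{I(X;Y)+D(Y\|Y_\star)}{(1+\beta)\,\ex[k(X)]}\right\},
\qquad \bC(\beta)\defeq\max_X\bR(X).
\]
By \cite[Theorem~1]{ctt}, $\bC(\beta)$ is the capacity per unit cost under full sampling. For $\bR\in(0,\bC(\beta)]$, the delay benchmark of \cite{tcc,ct} is
\begin{equation}\label{eq:nstar}
n^*=n^*_B(\beta,\bR)\defeq\frac{B}{\bR\,\kappa},
\qquad
\kappa\defeq\max\{\ex[k(X)]:\ \bR(X)\ge\bR\}.
\end{equation}
As in \cite{ct}, it is understood that \eqref{eq:nstar} is well defined, that is, $0<\kappa<\infty$ and $n^*=\Theta(B)$.

\begin{thm}[Sampling threshold, {\cite[Theorem~3]{ct}}]\label{thm:main}
Fix $\beta>0$.
\begin{enumerate}
\item Let $\{\cC_B\}$ be codes with $\rho(\cC_B,\varepsilon_B)\le\rho_B$ and delay $d_B$, where $\varepsilon_B\to0$. If $\rho_Bd_B=o(1)$, then with probability tending to one the receiver samples no symbol of the sent codeword, and the average error probability tends to one. In particular, this happens when $d_B=O(B)$ and $\rho_B=o(1/B)$.
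\item For every $\bR\in(0,\bC(\beta)]$ and every $\rho_B=\omega(1/B)$, there are codes that achieve rate $\bR$ at timing uncertainty $\beta$ and sampling rate $\{\rho_B\}$, and whose delay satisfies
\[
\limsup_{B\to\infty}\frac{d_B}{n^*_B(\beta,\bR)}\le1 .
\]
\end{enumerate}
\end{thm}

\section{Sampling constrained decoding of one block}\label{sec:block}

This section concerns a single block of $n$ outputs that is either pure noise or exactly aligned with a codeword.

\subsection{Model}

Fix $\delta\in(0,1/5)$ and a random input $X$ with output $Y$. Let $P_1$ be the distribution of $Y$, and let $P_0\defeq Q(\cdot|\star)$. Superscripts on distributions denote products, and $\ex_0$ is expectation under $P_0^n$. The receiver reads a block $y^n$ from left to right and quits after
\begin{equation}\label{eq:N}
N=N(y^n)\defeq\min\big\{j\ge1:\ P_1^j(y^j)<\delta\,P_0^j(y^j)\ \text{ or }\ j=n\big\}
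\end{equation}
samples. This is a stopping rule: whether $N=j$ depends only on $y^j$.

\subsection{Results}

The first lemma says that the rule rarely quits early on outputs drawn from $P_1$, and that it quits quickly on noise. Neither bound depends on $n$.

\begin{lemma}[Going back to sleep]\label{lem:sleep}
We have $P_1^n(N<n)\le\delta$. If $P_1\ne P_0$, then $b\defeq\sum_y\sqrt{P_0(y)P_1(y)}<1$ and
\[
\ex_0N\le L\defeq\frac{1}{(1-b)\sqrt\delta}.
\]
\end{lemma}

The second lemma provides a code whose decoding sets contain only blocks that are read to the end, and that noise almost never produces.

\begin{lemma}[Codebook]\label{lem:code}
Let $\bR'>0$, let $n=n_B$ satisfy $B/n\to q\in(0,\infty)$, and suppose that
\begin{equation}\label{eq:strict}
I(X;Y)>q,\qquad I(X;Y)+D(Y\|Y_\star)>(1+\beta)q,\qquad \ex[k(X)]<q/\bR'.
\end{equation}
Then, for all large $B$, there are codewords $c^n(1),\ldots,c^n(M)$ of cost at most $B/\bR'$, and disjoint sets $\cD_1,\ldots,\cD_M\subseteq\{y^n:N(y^n)=n\}$ with union $\cD$, such that
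\begin{equation}\label{eq:code}
\min_mQ^n(\cD_m|c^n(m))\ge1-3\delta
\qquad\text{and}\qquad
A\,P_0^n(\cD)\le\delta .
\end{equation}
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection*{Noise convention}

Let $Z_1,\ldots,Z_{A+n-1}$ be i.i.d.\ according to $P_0$ and independent of $(m,\nu)$. We generate the channel outputs so that $Y_t=Z_t$ whenever $t\notin\{\sigma,\ldots,\sigma+n-1\}$. This does not change their distribution.

\subsection{Proof of Lemma~\ref{lem:sleep}}

Let $1\le j<n$. Every prefix $y^j$ on which $N=j$ satisfies $P_1^j(y^j)<\delta P_0^j(y^j)$. Hence $P_1^n(N=j)\le\delta P_0^n(N=j)$, and summing over $j$ gives the first claim.

Every prefix $y^j$ on which $N>j$ satisfies $P_0^j(y^j)\le P_1^j(y^j)/\delta$. Hence
\[
P_0^n(N>j)\le\sum_{y^j}\sqrt{P_0^j(y^j)P_1^j(y^j)/\delta}=\frac{b^j}{\sqrt\delta},
\]
and this bound is trivially true for $j=0$. If $P_1\ne P_0$, then $b<1$ by the Cauchy--Schwarz inequality. Summing over $0\le j<n$ gives $\ex_0N\le L$. \hfill$\blacksquare$

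\subsection{Proof of Lemma~\ref{lem:code}}

Define the measure $V\defeq P_1^n+A\,P_0^n$ on $\cY^n$, and for $x^n\in\cX^n$ let
\[
\cT(x^n)\defeq\Big\{y^n:\ N(y^n)=n\ \text{ and }\ Q^n(y^n|x^n)>\frac M\delta\,V(y^n)\Big\}.
\]
Summing the defining inequality over $y^n\in\cT(x^n)$ gives $V(\cT(x^n))\le\delta/M$. So any union $\cU$ of at most $M$ such sets satisfies
\begin{equation}\label{eq:union}
P_1^n(\cU)+A\,P_0^n(\cU)\le\delta .
\end{equation}

Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$. By the law of large numbers, the averages
\[
\frac1n\log\frac{Q^n(Y^n|X^n)}{P_1^n(Y^n)},\qquad
\frac1n\log\frac{Q^n(Y^n|X^n)}{P_0^n(Y^n)},\qquad
\frac1n\sum_{i=1}^nk(X_i)
\]
converge in probability to the three left-hand sides in \eqref{eq:strict}. (If $D(Y\|Y_\star)=\infty$, the second average equals $+\infty$ with probability tending to one.) The three right-hand sides in \eqref{eq:strict} are the limits of $\frac1n\log\frac{2M}{\delta}$, $\frac1n\log\frac{2MA}{\delta}$, and $\frac{B}{n\bR'}$. Thus, with probability tending to one, $X^n$ has cost at most $B/\bR'$ and
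\[
Q^n(Y^n|X^n)>\frac{2M}{\delta}\max\{P_1^n(Y^n),A\,P_0^n(Y^n)\}\ge\frac M\delta\,V(Y^n).
\]
Since $Y^n\sim P_1^n$, Lemma~\ref{lem:sleep} gives $\pr(N(Y^n)<n)\le\delta$. So for all large $B$,
\begin{equation}\label{eq:good}
\pr\big(X^n\text{ has cost at most }B/\bR'\text{ and }Y^n\in\cT(X^n)\big)\ge1-2\delta .
\end{equation}

Now choose the codewords one at a time. Suppose that $c^n(1),\ldots,c^n(m-1)$ have been chosen, with $1\le m\le M$, and let $\cU\defeq\bigcup_{i<m}\cT(c^n(i))$. By \eqref{eq:union}, $\pr(Y^n\in\cU)\le\delta$. By \eqref{eq:good}, there is therefore some $x^n$ of cost at most $B/\bR'$ with
\[
Q^n(\cT(x^n)\setminus\cU\,|\,x^n)\ge1-3\delta .
\]
Set $c^n(m)\defeq x^n$ and $\cD_m\defeq\cT(x^n)\setminus\cU$. The sets $\cD_m$ are disjoint, and \eqref{eq:union} applied to $\cD=\bigcup_m\cT(c^n(m))$ gives $A\,P_0^n(\cD)\le\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

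\subsubsection{Converse}

Write $\rho,d,\varepsilon$ for $\rho_B,d_B,\varepsilon_B$, and take $B$ large enough that $\rho d\le1/2$. Let $\cH$ be the event that the receiver samples a symbol of the codeword, and let
\[
\cG\defeq\{\tau<\nu+d\ \text{ and }\ |\cS^\tau|\le\rho\tau\}.
\]
By the definitions of delay and sampling rate, $\pr_m(\cG)\ge1-2\varepsilon$ for every $m$.

Run a copy of the receiver on $\{Z_t\}$, with the same internal randomization. Its sampling times $S'_1<S'_2<\cdots$ and its decision $m'$ are independent of $(m,\nu)$. The two receivers see the same data, and so act identically, until a sampling time falls within the codeword.

On $\cH\cap\cG$, let $S_j$ be the first such time. Then $S_j=S'_j$, and
\[
\nu\le S'_j\le\tau<\nu+d,
\qquad
j\le\rho\tau\le\rho A+\rho d\le\rho A+j/2 .
\]
Hence $j\le2\rho A$, and $\nu$ belongs to the set
\[
\bigcup_{j\le2\rho A}\{S'_j-d+1,\ldots,S'_j\}.
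\]
This set has at most $2\rho Ad$ elements and is independent of $(m,\nu)$. Since $\nu$ is uniform,
\[
\pr_m(\cH)\le2\varepsilon+2\rho d=o(1)\qquad\text{for every }m .
\]
Outside $\cH$ we have $\hat m=m'$, and $m'$ equals the uniform message $m$ with probability $2^{-B}$. The average probability of correct decoding is thus at most $2^{-B}+2\varepsilon+2\rho d=o(1)$. \hfill$\blacksquare$

\medskip
\subsubsection{Achievability}

Fix $\delta\in(0,1/5)$. For all large $B$ we construct a code of cost at most $(1+2\delta)B/\bR$ such that, for every $m$,
\begin{equation}\label{eq:goal}
\pr_m\big(\hat m=m,\ \ \tau-\nu+1\le(1+2\delta)n^*,\ \ |\cS^\tau|/\tau\le\rho_B\big)\ge1-5\delta .
\end{equation}
This suffices. Indeed, if $\delta=\delta_B$ tends to zero slowly enough, such a code still exists for all large $B$. These codes satisfy Definition~\ref{def:ach} with $\varepsilon_B=(5+2\bR)\delta_B+\frac1B\log(2n^*)$, and they have $d_B\le(1+2\delta_B)n^*$.

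\textbf{Codewords.}
Let $X$ attain the maximum in \eqref{eq:nstar},\footnote{If the maximum is read as a supremum, run the proof with an admissible $X$ whose mean cost is within a factor $1+\delta$ of it. This multiplies the delay bound by at most $1+\delta$.} so that $\ex[k(X)]=\kappa$, $I(X;Y)\ge\bR\kappa$, and $I(X;Y)+D(Y\|Y_\star)\ge(1+\beta)\bR\kappa$. Set
\[
n\defeq\lceil(1+\delta)n^*\rceil,\qquad q\defeq\frac{\bR\kappa}{1+\delta},\qquad \bR'\defeq\frac{\bR}{1+2\delta}.
\]
Then $B/n\to q$, and the strict inequalities \eqref{eq:strict} hold.

We may assume that $P_1\ne P_0$. To see this, suppose that $P_1=P_0$, so that $I(X;Y)>(1+\beta)q$. Since $I(X;Y)>0$, some $a$ in the support of $X$ has $Q(\cdot|a)\ne P_0$. Replace $X$ by $a$ with a small probability $\eta>0$, keeping $n$, $q$, and $\bR'$ unchanged. The output distribution becomes $(1-\eta)P_0+\eta Q(\cdot|a)\ne P_0$. By continuity, $I(X;Y)>(1+\beta)q$ and $\ex[k(X)]<q/\bR'$ still hold for small $\eta$, and hence so does \eqref{eq:strict}.

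Take the codewords and the sets $\cD_m$ from Lemma~\ref{lem:code}. The constant $L$ of Lemma~\ref{lem:sleep} does not depend on $B$.

\textbf{Codeword transmission time.}
Let $\Delta\defeq\lfloor\delta n^*\rfloor=\Theta(B)$. The \emph{wake-up instants} are the times $t\in\{1,\ldots,A\}$ with $t\equiv A\pmod\Delta$. The start time $\sigma$ is the first wake-up instant that is at least $\nu$. Thus $\nu\le\sigma\le\min\{A,\nu+\Delta-1\}$.

\textbf{Sampling and decoding procedures.}
At each wake-up instant $t$, the receiver starts a \emph{probe}, unless an earlier probe is still running. The probe samples $Y_t,Y_{t+1},\ldots$ until the rule \eqref{eq:N} quits. If it has then collected $n$ samples and they form a word of some $\cD_{i}$, the receiver stops and declares $i$. Otherwise the receiver sleeps until the next wake-up instant, or declares message $1$ if none remains.

\textbf{Error probability and delay.}
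Condition on $m$ and $\nu$, which fixes $\sigma$. Below, $t$ ranges over the wake-up instants before $\sigma$. These have the form $\sigma-i\Delta$ with $i\ge1$, and there are at most $\sigma/\Delta\le A$ of them. Let $N_t\defeq N(Z_t^{t+n-1})$ be the length that a probe started at $t$ would have on pure noise. Consider the events
\begin{itemize}
\item $\cE_1$ (false-alarm): $Z_t^{t+n-1}\in\cD$ for some $t$;
\item $\cE_2$ (still awake): $N_t>\sigma-t$ for some $t$;
\item $\cE_3$ (codeword not recognized): $Y_\sigma^{\sigma+n-1}\notin\cD_m$.
\end{itemize}
By \eqref{eq:code} and Lemma~\ref{lem:sleep},
\begin{equation}\label{eq:events}
\pr(\cE_1)\le A\,P_0^n(\cD)\le\delta,\qquad
\pr(\cE_2)\le\sum_{i\ge1}P_0^n(N>i\Delta)\le\frac{\ex_0N}{\Delta}\le\frac L\Delta,\qquad
\pr(\cE_3)\le3\delta .
\end{equation}

Suppose that none of the three events occurs. The sequences $\{Y_s\}$ and $\{Z_s\}$ agree before $\sigma$. So any probe started at a time $t<\sigma$ takes exactly $N_t$ samples, ends before $\sigma$, and declares nothing. A new probe therefore starts at $\sigma$. Since $N=n$ on $\cD_m$, it reads the whole codeword and declares $m$ at time $\tau=\sigma+n-1$. In particular,
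\[
\hat m=m\qquad\text{and}\qquad\tau-\nu+1\le\Delta-1+n\le(1+2\delta)n^* .
\]

\textbf{Sampling rate.}
Still outside $\cE_1\cup\cE_2\cup\cE_3$, we have
\[
\frac{|\cS^\tau|}{\tau}\le F\defeq\frac1\sigma\Big(n+\sum_{t}N_t\Big).
\]
Given $m$ and $\nu$, the mean of $F$ is at most $n/\nu+L/\Delta$. Averaging over $\nu$ gives
\[
\ex_mF\le\frac{n(1+\ln A)}{A}+\frac L\Delta=O(1/B),
\]
because $\beta>0$ makes $A$ exponential in $B$. By Markov's inequality and $\rho_B=\omega(1/B)$,
\begin{equation}\label{eq:markov}
\pr_m(F>\rho_B)=O\Big(\frac1{B\rho_B}\Big)=o(1).
\end{equation}
The bounds in \eqref{eq:events} and \eqref{eq:markov} add up to $4\delta+o(1)$, uniformly in $m$. This proves \eqref{eq:goal} for all large $B$. \hfill$\blacksquare$

\subsection{Discussion}

It is argued in \cite{ct} that a detector with two phases of fixed lengths loses a logarithmic factor in the sampling rate, and this motivates the cascade. There is no conflict with the proof above. The rule \eqref{eq:N} may quit after any sample, so it rejects noise early without a schedule of phases. For fixed $\delta$, the scheme does not depend on $\rho_B$, which enters only in \eqref{eq:markov}.

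The single estimate $\ex_0N\le L$ is used twice. It bounds the sampling rate, and through $\cE_2$ it shows that, with high probability, every probe sees either pure noise or the exactly aligned codeword. This is why a lemma about one synchronous block is all that the decoding analysis requires.

\section{Conclusion}

For finite-alphabet memoryless channels and timing uncertainty $\beta>0$, we have reproved both directions of the sampling theorem of \cite{ct}. A periodically restarted likelihood ratio test and a greedy codebook achieve every rate up to $\bC(\beta)$, with delay at most $(1+o(1))n^*_B(\beta,\bR)$, at any sampling rate $\omega(1/B)$. A comparison with pure noise shows that decoding fails whenever the product of sampling rate and delay vanishes.

\end{document}
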